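\documentclass[final,11pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}
\newcommand{\Hb}{\overline H}
\newcommand{\bX}{\mathbf X}

\begin{document}
\begin{frontmatter}

\title{Extremes of Sums and Maxima with an Unbounded Number of Dominating Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Markovich (2021) studied weighted sums and maxima of random length when a
bounded random number $d$ of series has the minimum tail index $k_1$. We let
$d$ be unbounded, and we find the exact condition under which the lighter
series are negligible for every dependence structure. If these series and the
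length have tail indices $k>k_1$ and $\alpha$, the critical value of $\alpha$
is $k_1\max(k,1)/(k-k_1)$ for sums and $k_1/(k-k_1)$ for maxima. Earlier
results need $\alpha>k_1(k+1)/(k-k_1)$. Under our condition, with $d$
independent of the dominating series and no row shorter than the least value
of $d$, we characterize the existence of the extremal index in two cases,
without mixing assumptions. In the first, the series are arbitrarily dependent
and the part common to all rows has a Fr\'echet limit. In the second, the
dominating series are independent of each other and of their numbers in the
rows, which have a common law with finite mean. Their tails are assumed to
have a common majorant. For jointly regularly varying series with mixing and
anticlustering, we also compute the index when these numbers form a stationary
sequence. The results are applied to an array model of PageRank.
\end{abstract}

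\end{frontmatter}

\section{Introduction}\label{Sec1}

Sums and maxima of a random number of heavy-tailed terms describe aggregate
claims, branching processes and ranks of nodes in networks. Their tails are
studied in \cite{AF,JM,OC,RS,TW}, among other works. We are interested in
sequences of such sums and maxima, and in the clustering of their large values.

Let $\{Y_{n,i}:n,i\ge1\}$ be an array of nonnegative random variables (r.v.s),
with rows indexed by the time $n$ and columns, or series, indexed by $i$. Row
$n$ has a random length $N_n\ge0$. The symbol $\oplus$ stands for one of the
operations $+$ and $\vee$ (maximum), and we consider
\begin{equation}\label{V}
V_n=\bigoplus_{i=1}^{N_n}z_iY_{n,i},\qquad M_n(V)=\max_{1\le t\le n}V_t .
\end{equation}
An empty sum or maximum is zero. The weights are positive and bounded, and we
scale them so that $0<z_i\le1$. The sequence $\{V_n\}$ need not be stationary,
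so we use the following definition.

\begin{definition}\label{Def1}
A sequence $\{V_n\}$ has extremal index $\theta\in[0,1]$ if for every
$\tau>0$ there are thresholds $u_n=u_n(\tau)$ such that
\begin{equation}\label{thr}
\max_{1\le t\le n}\big|nP\{V_t>u_n\}-\tau\big|\to0
\end{equation}
and $P\{M_n(V)\le u_n\}\to e^{-\theta\tau}$ as $n\to\infty$.
\end{definition}

For stationary sequences this is the usual definition \cite{LLR}.

Suppose that the first $d$ columns are stationary, with tails
$\Fb_i(x)=\ell_i(x)x^{-k_1}$ and extremal indices $\theta_i$, where the
$\ell_i$ are slowly varying. We call these columns \emph{dominating}. The
other columns have tail indices at least $k>k_1$, and $N_n$ has a regularly
varying tail with index $\alpha>0$. Goldaeva \cite{Gold} considered rows of
fixed length, and Markovich and Rodionov \cite{MR} treated random lengths with
$d=1$. Markovich \cite{M21} passed to a bounded random $d$. We recall her
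result for independent dominating columns. The assumptions $N_n\ge d$,
$\ell_i\sim\ell_1$ and $\theta_i>0$, which are tacit there, are made explicit,
and we take the $N_n$ identically distributed.

\begin{theorem}[\cite{M21}, Theorems 3 and 4]\label{T1}
Let $d$ be bounded and independent of the dominating columns, and let
$N_n\ge d$. Let the dominating columns be independent of each other and of the
remaining ones, with $\ell_i\sim\ell_1$. Suppose that the slowly varying
factors of the remaining columns are $O(x^\delta)$ uniformly in $i$ for each
$\delta>0$, and that
\begin{equation}\label{old}
P\{N_n>[n^\chi]\}=o(1/n)\quad\text{for some}\quad
0<\chi<\chi_0=\frac{k-k_1}{k_1(k+1)} .
\end{equation}
Then $V_n$ has tail index $k_1$. For constant $d$ the extremal index is
\begin{equation}\label{oldtheta}
\sum_{i=1}^d\theta_iz_i^{k_1}\Big/\sum_{i=1}^dz_i^{k_1}.
\end{equation}
For non-constant $d$ and positive $\theta_i$ it does not exist.
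\end{theorem}

Non-existence is asserted in \cite{M21} for dependent dominating columns as
well. The strongest later results known to us are in \cite{M25}. That paper
admits real-valued weights and proposes sufficient conditions for the extremal
index under dependence. It keeps $d$ bounded and, like \eqref{old}, requires
\begin{equation}\label{oldalpha}
\alpha>1/\chi_0=k_1(k+1)/(k-k_1).
\end{equation}
These results are applied to evolving networks in \cite{M22}.

We have three aims. The first is to replace \eqref{oldalpha} by a condition
that is necessary and sufficient when the dependence is unrestricted
(Theorem~\ref{T2}). The second is to remove the bound on $d$ and to decide when
the extremal index exists, for $d$ independent of the dominating columns and
rows no shorter than the least value of $d$. Theorem~\ref{T3} does this for
arbitrarily dependent columns and lengths, provided that the part common to
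all rows has a Fr\'echet limit. Theorem~\ref{T4} gives an explicit answer for
independent dominating columns. The third aim is to let the number of
dominating terms vary from row to row as a stationary sequence independent of
these terms. Theorem~\ref{T5} does this under joint regular variation, mixing
and anticlustering. We also show that two assertions of \cite{M21} on dependent
columns need correction (Example~\ref{Ex1}).

Section~\ref{Sec2} contains the statements and examples. Section~\ref{Sec3}
interprets them for PageRank and the Max-Linear Model. Section~\ref{Sec4}
discusses their scope, and Section~\ref{Sec5} contains the proofs.

\section{Revision of Theorem \ref{T1}}\label{Sec2}

We first make precise what a random number of dominating columns means. Let
$X=\{X_{n,i}:n,i\ge1\}$ be a nonnegative array whose $i$th column is strictly
stationary, with tail $\Fb_i(x)=\ell_i(x)x^{-k_1}$ and extremal index
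$\theta_i$. Let $d_n$ be r.v.s with values in $\{0,1,\dots,\infty\}$, and let
\[
Y_{n,i}=X_{n,i}\ \text{ for } i\le d_n,\qquad K_n=\min(N_n,d_n),\qquad
R_n=\bigoplus_{d_n<i\le N_n}z_iY_{n,i}.
\]
Thus row $n$ has $K_n$ dominating terms, and $R_n$ collects the other terms.
The setting of \cite{M21} is $d_n\equiv d$ with $d$ independent of $X$.

About the other terms and the lengths we assume throughout only that
\begin{equation}\label{maj}
P\{Y_{n,i}>x,\ i>d_n\}\le\Gb(x),\qquad P\{N_n>x\}\le\Hb(x),
\qquad n,i\ge1,\ x\ge0 .
\end{equation}
Here $G$ is a distribution on $[0,\infty)$, $H$ is a distribution on
$\{1,2,\dots\}$, and their tails are regularly varying with tail indices
$k>k_1$ and $\alpha>0$. The uniform bounds on slowly varying functions in
\cite{M21,M25,MR} give \eqref{maj} with indices $k-\delta$ and
$\alpha-\delta$ for every small $\delta>0$.

Fix a regularly varying reference tail $\Fb$ with tail index $k_1$, for
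instance $\Fb_1$. For $n\ge2$ and $t\ge1$ put
\[
a_n=\inf\{x:\Fb(x)\le1/n\},\quad h_n=\inf\{x:\Hb(x)\le1/n\},\quad
b(t)=\inf\{x\ge0:\Gb(x)\le1/t\}.
\]
Our replacement for \eqref{old} is
\begin{equation}\label{L}
B_n:=\bigoplus_{j=1}^{h_n}b\Big(\frac{nh_n}{j}\Big)=o(a_n),\qquad n\to\infty .
\end{equation}
Roughly, $B_n$ is the value obtained when the $h_n$ largest of $nh_n$
non-dominating terms fall in the same row. Let
\[
k_\oplus=\begin{cases}\max(k,1)&\text{for sums},\\ 1&\text{for maxima},\end{cases}
\qquad\qquad \kappa=\frac{\alpha k}{\alpha+k_\oplus}.
\]

\begin{theorem}\label{T2}
\begin{enumerate}
\item We have $\ln B_n/\ln n\to1/\kappa$. Hence \eqref{L} holds if
$\kappa>k_1$, that is, if
\begin{equation}\label{newalpha}
\alpha>k_1k_\oplus/(k-k_1),
\end{equation}
and it fails if $\kappa<k_1$.
\item If \eqref{L} holds, then every array satisfying \eqref{maj} has
\begin{equation}\label{negl}
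\sup_nP\{R_n>x\}=o(\Fb(x)),\qquad x\to\infty .
\end{equation}
If also $d_n\equiv1$, $N_n\ge1$ and $F=F_1$, then
$P\{V_n>x\}\sim z_1^{k_1}\Fb(x)$ uniformly in $n$, and $\{V_n\}$ has extremal
index $\theta_1$.
\item Let the first column be given, let $F=F_1$, and suppose that \eqref{L}
fails. There are i.i.d.\ vectors $(N_n,Y_{n,2},Y_{n,3},\dots)$, independent of
the first column and with marginal laws $H,G,G,\dots$, such that for
$d_n\equiv1$ and $z_i\equiv1$
\[
\limsup_{x\to\infty}P\{V_1>x\}/\Fb(x)>1 .
\]
For this array, $\{V_n\}$ does not have extremal index $\theta_1$ if
$\theta_1<1$, and $\ln P\{V_1>x\}/\ln x\to-\kappa$ if $\kappa<k_1$.
\end{enumerate}
\end{theorem}

Since $k_\oplus<k+1$, the range \eqref{newalpha} is always strictly larger
than \eqref{oldalpha}. Condition \eqref{L} also settles the critical case
$\kappa=k_1$.

The construction in item 3 adapts the idea of maximally dependent r.v.s of Lai
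and Robbins \cite{LR}. Worst-case risk measures of random sums with given
marginal laws are studied by Liu and Wang \cite{LW}.

We turn to the dominating columns. The bound on $d$ will be replaced by
\begin{equation}\label{D}
\Fb_i(x)\le A\Fb(x)\qquad\text{for some $A$ and all } i\ge1,\ x\ge0,
\end{equation}
together with a moment condition where one is needed. We call $s$
\emph{admissible} if $s=1$ in the case of maxima or of sums with $k_1<1$, and
if $s>k_1$ in the case of sums with $k_1\ge1$.

In Theorems \ref{T3} and \ref{T4}, $d_n\equiv d$ is a finite positive r.v.\
that is independent of $X$ and may be unbounded. We put
\[
m=\min\{j:P\{d=j\}>0\},\qquad U_n=\bigoplus_{i=1}^mz_iX_{n,i}.
\]
Theorem \ref{T3} assumes no other independence, no joint stationarity of the
columns and no mixing.

\begin{theorem}\label{T3}
Let \eqref{L} hold and $N_n\ge m$ for all $n$. Suppose that for some
$\lambda\in(0,\infty)$
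\begin{equation}\label{core}
P\{M_n(U)\le ya_n\}\to\exp(-\lambda y^{-k_1}),\qquad y>0 .
\end{equation}
\begin{enumerate}
\item The sequence $\{V_n\}$ has a positive extremal index if and only if
\begin{equation}\label{ratio}
M_n(V)/M_n(U)\to1\quad\text{in probability}
\end{equation}
and there is $C\in(0,\infty)$ such that
\begin{equation}\label{tailC}
\max_{t\le n}\big|nP\{V_t>ya_n\}-Cy^{-k_1}\big|\to0,\qquad y>0 .
\end{equation}
The extremal index is then $\lambda/C$.
\item Under \eqref{D}, $\{V_n\}$ has extremal index $0$ if and only if
thresholds satisfying \eqref{thr} exist for every $\tau$ and
$P\{V_1>x\}/\Fb(x)\to\infty$.
\item If \eqref{D} holds and $Ed^s<\infty$ for an admissible $s$, then
$\Fb_1(x/z_1)\le P\{V_n>x\}\le A'\Fb(x)$ for some $A'$ and all $n$ and $x$. In
particular, $\ln P\{V_n>x\}/\ln x\to-k_1$, and the extremal index cannot be
$0$.
\end{enumerate}
\end{theorem}

\begin{remark}
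If $P\{d=1\}>0$ and $\theta_1>0$, then \eqref{core} holds automatically, with
$F=F_1$ and $\lambda=\theta_1z_1^{k_1}$. In this case \eqref{ratio} says that
one column carries the overall maximum. Conditions of this type are proposed
as sufficient in \cite[Theorem 3]{M21} and \cite[(A4)]{M25}. Theorem~\ref{T3}
shows that \eqref{ratio} is necessary. It also shows that a positive extremal
index forces the tail of $V_1$ to be regularly varying.
\end{remark}

For independent dominating columns the criterion becomes explicit. The
functions $\ell_i$ need not be asymptotically proportional, and the dominating
columns may depend on the other ones.

\begin{theorem}\label{T4}
Let \eqref{L} and \eqref{D} hold, and let the columns of $X$ be independent.
Let $(d,K_1,K_2,\dots)$ be independent of $X$, and let the $K_n$ be identically
distributed with finite mean. Put
\[
p_i=P\{K_1\ge i\},\qquad T(x)=\sum_{i\ge1}p_iz_i^{k_1}\Fb_i(x),
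\]
and suppose that $\liminf_{x\to\infty}T(x)/\Fb(x)>0$.
\begin{enumerate}
\item The function $T$ is regularly varying with tail index $k_1$, and
$P\{V_n>x\}\sim T(x)$ uniformly in $n$.
\item If $N_n\ge d$ for all $n$, then for $y>0$
\[
P\{M_n(V)\le ya_n\}
=E\exp\Big(-y^{-k_1}\sum_{i=1}^d\theta_iz_i^{k_1}\,n\Fb_i(a_n)\Big)+o(1).
\]
\item If $N_n\ge m$ for all $n$, then $\{V_n\}$ has extremal index $\theta$ if
and only if, as $x\to\infty$,
\begin{equation}\label{crit}
\frac{\sum_{i=1}^m\theta_iz_i^{k_1}\Fb_i(x)}{T(x)}\to\theta
\qquad\text{and}\qquad
\frac{\theta_ip_i\Fb_i(x)}{T(x)}\to0\quad\text{for each } i>m .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
If $N_n\ge d$, then $K_n=d$, and $N_n$ may depend on the array in any way. If
$d$ is also bounded, we may discard the columns of $X$ that never occur and
take for $\Fb$ the maximum of the remaining $\Fb_i$. Thus Theorem~\ref{T4}
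contains Theorem~\ref{T1}.

The mean of $K_1$ is automatically finite when $\alpha>1$. In general this
condition cannot be omitted. Indeed, let $z_i=1$, $F_i=F$ and $EK_1=\infty$.
The first $j$ columns give $\liminf P\{V_1>x\}/\Fb(x)\ge p_1+\dots+p_j$, so
this ratio tends to infinity.
\end{remark}

Finally, we let $d_n$ change with $n$ or be infinite, and we admit rows with
no dominating term. The answer now depends on the shape of the clusters. Let
$|\cdot|$ be the maximum norm, and introduce the following condition.

\medskip\noindent
(M) For each $j\ge1$ the sequence $\bX_n=(X_{n,1},\dots,X_{n,j})$ is strictly
stationary, and $nP\{|\bX_1|>a_n\}\to\gamma_j\in(0,\infty)$. It is regularly
varying with tail index $k_1$ and spectral tail process
$\{\Theta_t\}_{t\ge0}$ in the sense of \cite{BS}. Thus, for each $r$, the law
of $(\bX_1,\dots,\bX_{1+r})/x$ given $|\bX_1|>x$ tends to that of
$\Pi\cdot(\Theta_0,\dots,\Theta_r)$ as $x\to\infty$. Here $|\Theta_0|=1$, and
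$\Pi$ is independent of $\{\Theta_t\}$ with $P\{\Pi>y\}=y^{-k_1}$, $y\ge1$.
Moreover, there are positive integers $q_n=o(r_n)$, $r_n=o(n)$ such that the
strong mixing coefficients $\psi_j$ of $\{\bX_n\}$ satisfy
$n\psi_j(q_n)/r_n\to0$, and for all $\delta>0$
\begin{equation}\label{AC}
\lim_{r\to\infty}\limsup_{n\to\infty}
nP\Big\{|\bX_1|>\delta a_n,\ \max_{r<t\le r_n}|\bX_{1+t}|>\delta a_n\Big\}=0 .
\end{equation}

For $x\in[0,\infty)^j$ put
$\varphi_\nu(x)=\bigoplus_{i\le\min(\nu,j)}z_ix_i$. If $\{K_n\}$ is
stationary, let $\mathcal I$ be its invariant $\sigma$-field, take
$\{\Theta_t\}$ independent of $\{K_n\}$, and define
\[
C_j=\gamma_jE\varphi_{K_1}(\Theta_0)^{k_1},\qquad
\Lambda_j=\gamma_jE\Big[\Big(\varphi_{K_1}(\Theta_0)^{k_1}
-\sup_{t\ge1}\varphi_{K_{1+t}}(\Theta_t)^{k_1}\Big)_+\,\Big|\,\mathcal I\Big].
\]

\begin{theorem}\label{T5}
Let \eqref{L}, \eqref{D} and {\rm(M)} hold. Let $\{K_n\}$ be strictly
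stationary and independent of $X$, with $0<EK_1<\infty$. Then
$C_j\uparrow C\in(0,\infty)$, and $\Lambda_j\uparrow\Lambda$ a.s.\ with
$E\Lambda\le C$. Moreover, $P\{V_n>x\}\sim C\Fb(x)$ uniformly in $n$, and
\[
P\{M_n(V)\le ya_n\}\to E\exp(-\Lambda y^{-k_1}),\qquad y>0 .
\]
The extremal index exists if and only if $\Lambda$ is a.s.\ constant, and then
it equals $\Lambda/C$. In particular, it exists if $\{K_n\}$ is ergodic.
\end{theorem}

For a single column multiplied by an independent stationary factor, a limit
conditional on the invariant $\sigma$-field was obtained by Stehr and
R{\o}nn-Nielsen \cite{SR}. The finite-column step in the proof of
Theorem~\ref{T5} uses the same idea, with the last-exceedance decomposition of
O'Brien \cite{OB}.

In the following examples $z_i=1$ and $F=F_1$, and \eqref{L} holds for sums,
hence also for maxima.

\begin{example}\label{Ex1}
Let $X_{n,i}=\xi_{n+i-1}$, where the $\xi_n$ are i.i.d.\ with law $F$. Then all
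$\theta_i=1$. Let $d$ be independent of $X$, with $Ed<\infty$ and $N_n\ge d$.
Both the sums and the maxima have extremal index $1/Ed$; see
Section~\ref{SecEx}. Hence the non-existence asserted in
\cite[Theorem 4]{M21} can fail for dependent columns, even if $d$ is bounded
and non-constant.

For $d\equiv2$ the two column maxima coincide with probability tending to one,
but the extremal index is $1/2$. Item 2 of Theorem 3 in \cite{M21}, and in the
arXiv version of \cite{M25}, would give $1$. The discrepancy comes from the
tail constant $C$, to which both columns contribute.
\end{example}

\begin{example}
Let $X_{n,i}=X_{n,1}$ for all $i$, with $\theta_1>0$. Let $d$ be bounded and
independent of $X$, with $0<P\{d=1\}<1$ and $N_n\ge d$. By Theorem~\ref{T3}
the maxima have extremal index $\theta_1$. The sums have no extremal index,
since $M_n(V)\ge d\,M_n(U)$.
\end{example}

\begin{example}
Let $X_{n,i}=\xi_{n,i}\vee\xi_{n+1,i}$ with i.i.d.\ regularly varying
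$\xi_{n,i}$, so that all $\theta_i=1/2$. Let $d\le\infty$ be constant, and let
the $N_n\ge1$ be i.i.d.\ with finite mean and independent of $X$. Condition (M)
holds with $\gamma_j=j$. The vector $\Theta_0$ is a uniformly chosen basis
vector, $\Theta_1$ equals $\Theta_0$ or $0$ with equal probabilities, and
$\Theta_t=0$ for $t\ge2$. Theorem~\ref{T5} gives
\[
\theta=1-\frac{\sum_{i\le d}p_i^2}{2\sum_{i\le d}p_i},\qquad p_i=P\{N_1\ge i\}.
\]
This agrees with the value $1/2$ in \eqref{oldtheta} only if $N_1\ge d$ a.s.
\end{example}

\section{Application to Random Networks}\label{Sec3}

In the model of \cite{M21}, a row corresponds to a root node with in-degree
$N_n$, and a column corresponds to a community. The entry $Y_{n,i}$ is the rank
of a follower divided by its out-degree. With a damping factor $c\in(0,1)$ and
personalization values $Q_n\ge0$, the PageRank \cite{VL} and the Max-Linear
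Model \cite{GK} of the root are
\begin{equation}\label{PR}
c\sum_{i=1}^{N_n}Y_{n,i}+Q_n\qquad\text{and}\qquad
\Big(c\bigvee_{i=1}^{N_n}Y_{n,i}\Big)\vee Q_n .
\end{equation}

\begin{corollary}\label{Cor1}
Let $\sup_nP\{Q_n>x\}=o(\Fb(x))$, with any dependence between $\{Q_n\}$ and
the other r.v.s. Then item 2 of Theorem~\ref{T2} and
Theorems~\ref{T3}--\ref{T5}, under their respective assumptions with $z_i=c$,
hold for the sequences \eqref{PR} in place of $\{V_n\}$.
\end{corollary}

For example, let $k_1=1$ and $k=2$. The earlier results need an in-degree with
tail index $\alpha>3$. Corollary~\ref{Cor1} needs $\alpha>2$ for PageRank and
$\alpha>1$ for the Max-Linear Model. Neither bound can be lowered without
restricting the dependence. For $1<\alpha<2$ the two influence measures may
have different tail exponents.

In \cite{M21,M22} each root must have a follower in a dominating community,
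and \cite{M22} notes that this may be restrictive. Theorem~\ref{T5} allows
$K_n=0$. Under its assumptions the extremal index exists whenever the number
of dominating followers varies ergodically from root to root.

\section{Conclusions and discussion}\label{Sec4}

Condition \eqref{L} determines exactly when the non-dominating series can be
neglected for every dependence structure. Under it, the number of dominating
series need not be bounded. In the setting of Theorem~\ref{T3}, a positive
extremal index requires that the columns beyond the first $m$ leave the overall
maximum asymptotically unchanged. These columns may still increase the tail,
and then they lower the index.

Some cases are not covered. Theorem~\ref{T3} relies on \eqref{core}, which is
an additional assumption when $m>1$ and the first $m$ columns are dependent.
Rows shorter than $m$ are treated only under (M). The necessity of \eqref{L}
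concerns the worst dependence, so a particular array may need less. Finally,
Corollary~\ref{Cor1} is a statement about the array model \eqref{PR}, whose
assumptions must be checked for any given random graph.

\section{Proofs}\label{Sec5}

We use standard facts on regular variation from \cite{BGT}. In particular,
$n\Fb(ya_n)\to y^{-k_1}$, $n\Hb(yh_n)\to y^{-\alpha}$ and
$t\Gb(yb(t))\to y^{-k}$ for $y>0$. The functions $a_n$, $h_n$ and $b(t)$ are
regularly varying with exponents $1/k_1$, $1/\alpha$ and $1/k$. If $\omega$ is
uniform on $(0,1)$, then $b(1/\omega)$ has law $G$.

For $u\le v$ we have
$P\{u<M_n(V)\le v\}\le\sum_{t\le n}P\{u<V_t\le v\}$. Hence, if the extremal
index exists, the limit in Definition~\ref{Def1} holds for any thresholds
satisfying \eqref{thr}, also along a subsequence.

For independent nonnegative $Z_1,\dots,Z_j$ and $0<\varepsilon<1$,
\begin{equation}\label{summax}
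P\Big\{\sum_iZ_i>u\ge\max_iZ_i\Big\}
\le\sum_iP\{(1-\varepsilon)u<Z_i\le u\}
+\Big(\sum_iP\{Z_i>\varepsilon u/j\}\Big)^2 .
\end{equation}
Indeed, if the sum exceeds $u$ and no term exceeds $(1-\varepsilon)u$, then two
terms exceed $\varepsilon u/j$.

Finally, put $D_n=\bigoplus_{i\le K_n}z_iX_{n,i}$ and
$D_n^{(j)}=\bigoplus_{i\le\min(K_n,j)}z_iX_{n,i}$. Then
\begin{equation}\label{sand}
D_n^{(j)}\le D_n\le V_n\le D_n+R_n .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

\paragraph{\textbf{Growth of $B_n$}}
For maxima $B_n=b(nh_n)$, which has exponent $(1+1/\alpha)/k=1/\kappa$. For
sums,
\begin{equation}\label{Blow}
B_n\ge\max\{b(nh_n),\,h_nb(n)\}.
\end{equation}
For every $\rho>1/k$ we have $b(t)=O(t^\rho)$, and so
$B_n=O\big(n^\rho h_n^{\max(\rho,1)}(1+\ln h_n)\big)$. As $\rho\downarrow1/k$,
both bounds give the exponent $1/k+\max(1/k,1)/\alpha=1/\kappa$. This proves
item 1.

\paragraph{\textbf{Sufficiency}}
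The following bound does not require \eqref{L}.

\begin{lemma}\label{L1}
Under \eqref{maj}, the function
$\Psi(y)=\limsup_{n\to\infty}\sup_tnP\{R_t>yB_n\}$ is finite for all $y>0$, and
$\Psi(y)\to0$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Fix $t$ and put $W_i=Y_{t,i}\mathbf 1\{i>d_t\}$. For an integer $L\ge1$ put
$l=Lh_n$ and $x=yB_n$. Then
\[
nP\{R_t>x\}\le n\Hb(l)+nP\Big\{\bigoplus_{i\le l}W_i>x\Big\},
\qquad n\Hb(l)\to L^{-\alpha}.
\]
For maxima the last term is at most $Lnh_n\Gb(yb(nh_n))$. Hence
$\Psi(y)\le L^{-\alpha}+Ly^{-k}$, which proves the lemma in this case.

For sums put $v=x/(2l)$. The terms not exceeding $v$ contribute at most $x/2$.
Therefore $\sum_{i\le l}W_i>x$ implies
$\sum_{i\le l}\min(W_i,x)\mathbf 1\{W_i>v\}>x/2$. Each summand here is a
nondecreasing function of $W_i$, and $W_i$ is stochastically dominated by
$b(1/\omega)$. Markov's inequality gives
\[
nP\Big\{\sum_{i\le l}W_i>x\Big\}
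\le\frac{2L}{x}\,nh_n\int_0^{\Gb(v)}\min\{b(1/w),x\}\,dw .
\]
Let $0<\delta<1$, and split the range of integration at $\delta/(nh_n)$,
$1/(nh_n)$ and $1/n$. On the third piece use $b(1/w)\le b(nh_n/j)$ for
$j\le nh_nw\le j+1$. We obtain
\[
nh_n\int_0^{\Gb(v)}\min\{b(1/w),x\}\,dw
\le\delta x+b(nh_n/\delta)+B_n+h_nb(n)\,n\Gb(v).
\]
By \eqref{Blow}, $\limsup b(nh_n/\delta)/B_n\le\delta^{-1/k}$ and
$v\ge yb(n)/(2L)$. The latter gives $\limsup n\Gb(v)\le(2L/y)^k$. None of these
bounds depends on $t$, so
\[
\Psi(y)\le L^{-\alpha}+2L\delta
+\frac{2L}{y}\Big(\delta^{-1/k}+1+(2L/y)^k\Big).
\]
Let $y\to\infty$, then $\delta\to0$, and then $L\to\infty$.
\end{proof}

Under \eqref{L}, for every $y$ we have $a_n\ge yB_n$ eventually. Hence
$\sup_tP\{R_t>a_n\}=o(1/n)$. Taking $a_n\le x<a_{n+1}$ gives \eqref{negl}. By
regular variation of $\Fb$ and the union bound, for every $\varepsilon>0$
\begin{equation}\label{negl2}
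\sup_tP\{R_t>\varepsilon x\}=o(\Fb(x)),\qquad
P\{M_n(R)>\varepsilon a_n\}\to0 .
\end{equation}
If $d_n\equiv1$ and $N_n\ge1$, then $z_1X_{n,1}\le V_n\le z_1X_{n,1}+R_n$. For
$F=F_1$, \eqref{negl2} now gives $P\{V_n>x\}\sim z_1^{k_1}\Fb(x)$ uniformly in
$n$, and $P\{M_n(V)\le ya_n\}\to\exp(-\theta_1(z_1/y)^{k_1})$. This proves
item 2.

\paragraph{\textbf{An extremal array}}
Let $N$ have law $H$, and let $\omega$ be uniform on $(0,1)$ and independent of
$N$. For $r\ge0$ put $\pi_r=P\{N\ge2^{r+1}\}$. For $2^r<i\le2^{r+1}$ define
\[
\omega_i=\begin{cases}
\pi_r\,\langle\omega+i2^{-r}\rangle,&N\ge2^{r+1},\\
\pi_r+(1-\pi_r)\,\omega,&N<2^{r+1},
\end{cases}
\qquad Y_i=b(1/\omega_i),
\]
where $\langle\cdot\rangle$ is the fractional part. Each $\omega_i$ is uniform
on $(0,1)$, so each $Y_i$ has law $G$. Let the vectors
$(N_n,Y_{n,2},Y_{n,3},\dots)$ be independent copies of $(N,Y_2,Y_3,\dots)$,
independent of the first column.

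Given $n$, choose $r$ with $2^{r-1}<h_n\le2^r$. Then
$\Hb(4h_n)\le\pi_r\le1/n$. On the event $\{N\ge2^{r+1}\}$ the row contains all
columns $2^r<i\le2^{r+1}$. Their fractional parts lie one in each interval
$[(j-1)2^{-r},j2^{-r})$, $1\le j\le2^r$. The $j$th smallest of these $\omega_i$
is thus at most $\pi_rj2^{-r}\le j/(nh_n)$. So the $j$th largest of these $Y_i$
is at least $b(nh_n/j)$ for $j\le h_n$. Therefore
\begin{equation}\label{lower}
\liminf_{n\to\infty}nP\{R_1\ge B_n\}\ge4^{-\alpha}.
\end{equation}

\paragraph{\textbf{Necessity}}
Suppose that \eqref{L} fails, and pass to a subsequence on which
$a_n/B_n\to\beta\in[0,\infty)$. By Lemma~\ref{L1} and Helly's selection
theorem, we may assume that $nP\{R_1>yB_n\}$ converges for all $y>0$ to a
finite nonincreasing function. Fix a continuity point $y<1$ of this function,
and let $g$ be its value there. By \eqref{lower}, $g>0$.

Put $v_n=yB_n$ and $f=(\beta/y)^{k_1}$, so that $n\Fb(v_n)\to f$. Apply
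\eqref{summax} to $X_{1,1}$ and $R_1$, and let $n\to\infty$ and then
$\varepsilon\to0$. This gives $nP\{V_1>v_n\ge X_{1,1}\vee R_1\}\to0$. The $R_n$
are i.i.d.\ and independent of the first column. Hence, along the subsequence,
\[
nP\{V_1>v_n\}\to f+g,\qquad P\{M_n(V)\le v_n\}\to e^{-\theta_1f-g}.
\]
The first limit shows that $\limsup P\{V_1>x\}/\Fb(x)>1$. If the stationary
sequence $\{V_n\}$ has an extremal index $\theta$, then
$\theta(f+g)=\theta_1f+g$. For $\theta_1<1$ this forces $\theta>\theta_1$.

If $\kappa<k_1$, then $a_n/B_n\to0$. By \eqref{sand}, \eqref{lower} and
Lemma~\ref{L1}, $nP\{V_1>B_n/2\}$ stays between two positive constants for
large $n$. Item 1 and monotonicity of the tail give
$\ln P\{V_1>x\}/\ln x\to-\kappa$. \qed

\subsection{Truncation of the dominating columns}

\begin{lemma}\label{L2}
Let \eqref{D} hold and let $s$ be admissible. There is a constant $A_s$ such
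that
\[
P\Big\{\bigoplus_{i\le j}X_{n,i}>x\Big\}\le A_sj^s\Fb(x),
\qquad n,j\ge1,\ x\ge1 .
\]
\end{lemma}

\begin{proof}
For maxima this is the union bound. For sums we have $s\ge1$ and $s>k_1$. The
event in question implies $\sum_{i\le j}\min(X_{n,i},x)\ge x$. By the
inequalities of Markov and Minkowski, its probability is at most
\[
j^sx^{-s}\max_{i\le j}E\min(X_{n,i},x)^s
\le Aj^sx^{-s}\int_0^xsw^{s-1}\Fb(w)\,dw .
\]
By Karamata's theorem the integral is asymptotic to $sx^s\Fb(x)/(s-k_1)$.
\end{proof}

\begin{lemma}\label{L3}
Let \eqref{L} and \eqref{D} hold. Let the $K_n$ be identically distributed with
finite mean and independent of $X$. The following statements hold as
$n\to\infty$ along any subsequence.
\begin{enumerate}
\item[(a)] If $\sup_t|nP\{D_t^{(j)}>ya_n\}-C_jy^{-k_1}|\to0$ for all $j$ and
$y>0$, then $C_j\uparrow C<\infty$ and
$\sup_t|nP\{V_t>ya_n\}-Cy^{-k_1}|\to0$ for all $y>0$.
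\item[(b)] If $P\{M_n(D^{(j)})\le ya_n\}\to E\exp(-\Lambda_jy^{-k_1})$ for all
$j$ and $y>0$, where $0\le\Lambda_j\uparrow\Lambda$ a.s., then
$P\{M_n(V)\le ya_n\}\to E\exp(-\Lambda y^{-k_1})$ for all $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is an admissible $s$ with $EK_1^s<\infty$. This needs proof only for sums
with $k_1\ge1$. In that case $k>1$, and \eqref{L} with item 1 of
Theorem~\ref{T2} gives $k_1\le\kappa=\alpha k/(\alpha+k)<\alpha$. Since
$K_1\le N_1$, any $s\in(k_1,\alpha)$ will do.

For $0<\varepsilon\le1/2$, \eqref{sand} gives
\[
\{V_t>x,\ D_t^{(j)}\le(1-\varepsilon)x\}
\subset\{R_t>\varepsilon x\}\cup\{K_t>j,\ D_t>x/2\}.
\]
Put $\eta_j=2^{k_1}A_sE[K_1^s\mathbf 1\{K_1>j\}]$, so that $\eta_j\to0$. By
\eqref{negl2}, and by Lemma~\ref{L2} applied conditionally on $K_t$,
\[
\limsup_n\sup_tnP\{V_t>ya_n,\ D_t^{(j)}\le(1-\varepsilon)ya_n\}
\le\eta_jy^{-k_1}.
\]
We combine this with $D_t^{(j)}\le V_t$ and let $\varepsilon\to0$. In case (a)
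we obtain
\[
C_jy^{-k_1}\le\liminf_n\inf_tnP\{V_t>ya_n\}
\le\limsup_n\sup_tnP\{V_t>ya_n\}\le(C_j+\eta_j)y^{-k_1}.
\]
The $C_j$ are nondecreasing because the $D_t^{(j)}$ are, and the display shows
that they are bounded. In case (b), the union bound over $t\le n$ shows that
all limit points of $P\{M_n(V)\le ya_n\}$ are within $\eta_jy^{-k_1}$ of
$E\exp(-\Lambda_jy^{-k_1})$. In both cases let $j\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Put $p=P\{d=m\}>0$. Since $K_n\ge m$, we have $M_n(V)\ge M_n(U)$. On the event
$\{d=m\}$, which is independent of $\{U_n\}$, we also have
$M_n(V)\le M_n(U)+M_n(R)$. By \eqref{core} and \eqref{negl2}, the three
functions
\[
P\{M_n(U)\le ya_n\},\qquad P\{M_n(V)\le ya_n\mid d=m\},\qquad
e^{-\lambda n\Fb(ya_n)}
\]
converge to $\exp(-\lambda y^{-k_1})$ for $y>0$. They are nondecreasing with
values in $[0,1]$, and the limit is a continuous distribution function. The
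convergence is therefore uniform. Hence, uniformly in $u>0$,
\begin{equation}\label{two}
p\,e^{-\lambda n\Fb(u)}-o(1)\le P\{M_n(V)\le u\}\le e^{-\lambda n\Fb(u)}+o(1).
\end{equation}

\paragraph{\textbf{An extremal index determines the tail}}
Suppose that $\{V_n\}$ has extremal index $\theta\in[0,1]$. Fix $\tau$ and put
$u_n=u_n(\tau)$. Then $u_n\to\infty$, since $V_1\ge z_1X_{1,1}$ is unbounded.
By \eqref{two}, all limit points of $\lambda n\Fb(u_n)$ lie in
$[\theta\tau+\ln p,\ \theta\tau]$.

For large $x$ let $n=n(x)$ be the largest integer with $u_n\le x$. Then
$u_n\le x<u_{n+1}$ and $n(x)\to\infty$. By monotonicity, $nP\{V_1>x\}\to\tau$,
and all limit points of $\lambda n\Fb(x)$ lie in the same interval. Thus all
limit points of $\lambda\Fb(x)/P\{V_1>x\}$ lie in
$[\theta+\tau^{-1}\ln p,\ \theta]$. This ratio does not depend on $\tau$.
Letting $\tau\to\infty$, we get
\begin{equation}\label{rigid}
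\lim_{x\to\infty}\frac{\Fb(x)}{P\{V_1>x\}}=\frac{\theta}{\lambda}.
\end{equation}

\paragraph{\textbf{Positive extremal index}}
Let $\theta>0$ and $C=\lambda/\theta$. By \eqref{rigid},
$n\Fb(u_n(\tau))\to\tau/C$, so $u_n(\tau)/a_n\to(C/\tau)^{1/k_1}$. If
$\tau'>Cy^{-k_1}>\tau''$, then eventually $u_n(\tau')<ya_n<u_n(\tau'')$. Let
$\tau'$ and $\tau''$ tend to $Cy^{-k_1}$. Definition~\ref{Def1} then gives
\eqref{tailC} and
\begin{equation}\label{same}
P\{M_n(V)\le ya_n\}\to\exp(-\lambda y^{-k_1}),\qquad y>0 .
\end{equation}
Since $M_n(U)\le M_n(V)$, relations \eqref{core} and \eqref{same} imply
$P\{M_n(U)\le ya_n<M_n(V)\}\to0$ for each $y>0$. Apply this at the points
$y=(1+\varepsilon)^j$, $|j|\le J$. It follows that
\[
P\{M_n(V)>(1+\varepsilon)M_n(U)\}
\le P\big\{M_n(U)/a_n\notin[(1+\varepsilon)^{-J},(1+\varepsilon)^J]\big\}+o(1).
\]
By \eqref{core}, the limit of the right-hand side tends to zero as
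$J\to\infty$. This proves \eqref{ratio}.

Conversely, \eqref{core} and \eqref{ratio} give \eqref{same}. Together with
\eqref{tailC}, this verifies Definition~\ref{Def1} with
$u_n=(C/\tau)^{1/k_1}a_n$ and $\theta=\lambda/C$. The union bound gives
$1-e^{-\theta\tau}\le\tau$ for all $\tau$, so $\theta\le1$. Item 1 is proved.

\paragraph{\textbf{Zero extremal index and tail bounds}}
Necessity in item 2 follows from \eqref{rigid}. For sufficiency, \eqref{thr}
and $P\{V_1>x\}/\Fb(x)\to\infty$ give $n\Fb(u_n)\to0$, that is,
$u_n/a_n\to\infty$. On $\{d\le j\}$ we have
\[
M_n(V)\le\sum_{i\le j}\max_{t\le n}X_{t,i}+M_n(R).
\]
By \eqref{D}, \eqref{negl2} and finiteness of $d$, the sequence $M_n(V)/a_n$ is
tight. Hence $P\{M_n(V)\le u_n\}\to1$.

The lower bound in item 3 follows from $V_n\ge z_1X_{n,1}$. For the upper
bound use $V_n\le\bigoplus_{i\le d}X_{n,i}+R_n$. Lemma~\ref{L2}, applied
conditionally on $d$, gives for $x\ge2$
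\[
P\{V_n>x\}\le A_sE[d^s]\,\Fb(x/2)+\sup_tP\{R_t>x/2\}=O(\Fb(x)).
\]
Enlarging the constant covers all $x$. \qed

\subsection{Proof of Theorem \ref{T4}}

Call a subsequence of the integers \emph{regular} if the limits
$w_i=\lim z_i^{k_1}n\Fb_i(a_n)$ exist along it for all $i$. By \eqref{D} and a
diagonal argument, every subsequence contains a regular one, and $w_i\le A$.
Along a regular subsequence, for all $y>0$,
\begin{equation}\label{col}
nP\{z_iX_{1,i}>ya_n\}\to w_iy^{-k_1},\qquad
P\Big\{\max_{t\le n}z_iX_{t,i}\le ya_n\Big\}\to e^{-\theta_iw_iy^{-k_1}} .
\end{equation}
For $w_i=0$ the second limit follows from the union bound. Dominated
convergence gives $nT(ya_n)\to Cy^{-k_1}$, where
$C=\sum_ip_iw_i\in(0,\infty)$.

Put $S_t^{(j)}=\bigoplus_{i\le j}z_iX_{t,i}$. Along the same subsequence,
\begin{equation}\label{fixed}
nP\{S_1^{(j)}>ya_n\}\to y^{-k_1}\sum_{i\le j}w_i,\qquad
P\{M_n(S^{(j)})\le ya_n\}\to\exp\Big(-y^{-k_1}\sum_{i\le j}\theta_iw_i\Big).
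\end{equation}
For maxima this follows from \eqref{col} and independence. For sums,
\eqref{summax} shows that in each row the exceedance events of the sum and of
the maximum differ with probability $o(1/n)$.

\paragraph{\textbf{Tail index}}
Condition on $K_t$ and use \eqref{fixed}. Then Lemma~\ref{L3}(a) applies with
$C_j=\sum_{i\le j}p_iw_i$. Therefore
\[
\sup_t\big|P\{V_t>a_n\}/T(a_n)-1\big|\to0,\qquad T(ya_n)/T(a_n)\to y^{-k_1}.
\]
These limits hold along every regular subsequence, hence along the whole
sequence. The tails are monotone and $a_{n+1}/a_n\to1$, so item 1 follows.

\paragraph{\textbf{Limit law}}
If $N_n\ge d$, then $D_t^{(j)}=S_t^{(\min(d,j))}$. As in \cite{M21}, we
condition on $d$. By \eqref{fixed}, Lemma~\ref{L3}(b) applies with
$\Lambda_j=\sum_{i\le\min(d,j)}\theta_iw_i$. The probability and the
expectation in item 2 thus have the same limit along every regular
subsequence. This proves item 2.

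\paragraph{\textbf{Necessity of \eqref{crit}}}
Let $\{V_n\}$ have extremal index $\theta$. Fix a regular subsequence and put
$\lambda=\sum_{i\le m}\theta_iw_i$, which may be zero. By item 1,
$P\{M_n(V)\le ya_n\}\to\exp(-\theta Cy^{-k_1})$. We have $M_n(V)\ge M_n(U)$,
and $M_n(V)\le M_n(U)+M_n(R)$ on $\{d=m\}$. Hence \eqref{fixed} and
\eqref{negl2} give
\[
P\{d=m\}\,e^{-\lambda y^{-k_1}}\le e^{-\theta Cy^{-k_1}}
\le e^{-\lambda y^{-k_1}} .
\]
Letting $y\to0$, we obtain $\theta C=\lambda$.

Next, every stationary sequence $\{\xi_t\}$ and every set
$I\subset\{1,\dots,n\}$ satisfy
\begin{equation}\label{shift}
P\Big\{\max_{t\in I}\xi_t>u\Big\}
\ge\frac{|I|}{2n}\,P\Big\{\max_{t\le n}\xi_t>u\Big\}.
\end{equation}
Indeed, any $t_0\in(n,2n]$ belongs to exactly $|I|$ of the shifted sets $I+r$,
$1\le r\le2n$. Therefore
\[
\sum_{r=1}^{2n}\mathbf 1\Big\{\max_{t\in I+r}\xi_t>u\Big\}
\ge|I|\,\mathbf 1\Big\{\max_{n<t\le2n}\xi_t>u\Big\},
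\]
and \eqref{shift} follows by taking expectations.

Fix $i>m$. Conditionally on $\{K_t\}$, apply \eqref{shift} to
$\xi_t=z_iX_{t,i}$ and $I=\{t\le n:K_t\ge i\}$. Note that $E|I|=np_i$. The
r.v.s $\max_{t\in I}\xi_t$ and $M_n(U)$ are independent, and neither exceeds
$M_n(V)$. By \eqref{col} and \eqref{fixed},
\[
e^{-\theta Cy^{-k_1}}\le e^{-\lambda y^{-k_1}}
\Big(1-\frac{p_i}{2}\big(1-e^{-\theta_iw_iy^{-k_1}}\big)\Big).
\]
Since $\theta C=\lambda$, we get $\theta_ip_iw_i=0$.

The regular subsequence was arbitrary, so \eqref{crit} holds along $x=a_n$. On
$[a_n,a_{n+1}]$ each ratio $\Fb_i/T$ changes by a factor $1+o(1)$. Hence
\eqref{crit} holds as $x\to\infty$.

\paragraph{\textbf{Sufficiency of \eqref{crit}}}
Along a regular subsequence, \eqref{crit} gives $\lambda=\theta C$, and
$\theta_iw_i=0$ whenever $i>m$ and $p_i>0$. For such $i$, \eqref{col} shows
that $\max_{t\le n}X_{t,i}/a_n\to0$ in probability. For $j\ge m$ we have a.s.
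\[
M_n(U)\le M_n(D^{(j)})\le M_n(U)+\sum_{m<i\le j,\ p_i>0}\ \max_{t\le n}X_{t,i}.
\]
Thus Lemma~\ref{L3}(b) applies with
$\Lambda_j=\sum_{i\le\min(m,j)}\theta_iw_i$, and
$P\{M_n(V)\le ya_n\}\to\exp(-\theta Cy^{-k_1})$.

Since $T$ is regularly varying, there are $u_n$ with $nT(u_n)\to\tau$. By
item 1 they satisfy \eqref{thr}. Along each regular subsequence
$u_n/a_n\to(C/\tau)^{1/k_1}$, so $P\{M_n(V)\le u_n\}\to e^{-\theta\tau}$. This
limit therefore holds along the whole sequence. \qed

\subsection{Proof of Theorem \ref{T5}}

Fix $j$ and $y>0$, and put $\delta=y/j$. We condition on $K_t=\nu_t$, $t\ge1$,
which does not change the law of $X$. Let
$E_t=\{\varphi_{\nu_t}(\bX_t)>ya_n\}$. Since $\varphi_\nu(x)\le j|x|$, we have
$E_t\subset\{|\bX_t|>\delta a_n\}$. Hence $P(E_t)=O(1/n)$ uniformly in $t$.

\paragraph{\textbf{Local probabilities}}
Put $E_{t,r}=E_t\setminus\bigcup_{t<t'\le t+r}E_{t'}$ for $r\ge0$. Condition on
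$|\bX_t|>\delta a_n$ and use (M). The limit law does not charge the boundary of
the relevant set, because $\Pi$ has a density. As
$\delta\varphi_\nu(\Theta_0)\le y$, integration over $\Pi$ gives
\begin{equation}\label{local}
nP(E_{t,r})\to y^{-k_1}g_r(\nu_t,\dots,\nu_{t+r}),
\end{equation}
where
\[
g_r(\mu_0,\dots,\mu_r)=\gamma_jE\Big(\varphi_{\mu_0}(\Theta_0)^{k_1}
-\max_{1\le t\le r}\varphi_{\mu_t}(\Theta_t)^{k_1}\Big)_+ .
\]
The convergence is uniform in $t$, since there are only finitely many distinct
functions $\varphi_\nu$. Take $r=0$ and average over $K_t$. This verifies the
assumption of Lemma~\ref{L3}(a) with the stated $C_j$. Also
$C\ge C_1=\gamma_1z_1^{k_1}P\{K_1\ge1\}>0$. By monotonicity of tails,
$P\{V_n>x\}\sim C\Fb(x)$ uniformly in $n$.

\paragraph{\textbf{Blocks}}
Split $\{1,\dots,n\}$ into $[n/r_n]$ blocks of length $r_n$ and a remainder.
Let $\sigma_l$ be the probability that some $E_t$ occurs in block $l$. Deleting
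the remainder and the last $q_n$ indices of each block changes the
probabilities by $O(r_n/n+q_n/r_n)=o(1)$ in total. For the shortened blocks,
the probability of no exceedance differs from the product over the blocks by at
most $n\psi_j(q_n)/r_n=o(1)$. Since $\max_l\sigma_l\to0$ and
$\sum_l\sigma_l=O(1)$,
\begin{equation}\label{blocks}
P\Big(\bigcap_{t\le n}E_t^c\Big)=\prod_l(1-\sigma_l)+o(1)
=\exp\Big(-\sum_l\sigma_l\Big)+o(1).
\end{equation}
Write $\sigma_l$ as the sum, over $t$ in the block, of the probability that
$E_t$ is the last exceedance in the block. If $t$ is not among the last $r$
indices of the block, this probability differs from $P(E_{t,r})$ by at most the
probability in \eqref{AC}. The other indices and the remainder contribute
$O(r/r_n+r_n/n)$. Consequently,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}
\Big|\sum_l\sigma_l-\sum_{t\le n}P(E_{t,r})\Big|=0 .
\]

\paragraph{\textbf{Extremal index}}
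By \eqref{local} and Birkhoff's ergodic theorem, for almost every realization
of $\{K_t\}$ and all $r$,
\[
\sum_{t\le n}P(E_{t,r})\to y^{-k_1}E[g_r(K_1,\dots,K_{1+r})\mid\mathcal I].
\]
The conditional expectation decreases a.s.\ to $\Lambda_j$ as $r\to\infty$.
Hence \eqref{blocks} gives
\[
P\{M_n(D^{(j)})\le ya_n\mid K_1,K_2,\dots\}\to\exp(-\Lambda_jy^{-k_1})
\quad\text{a.s.}
\]
The left-hand side is nonincreasing in $j$, so $\Lambda_j\uparrow\Lambda$ a.s.
Since $E\Lambda_j\le C_j$, we have $E\Lambda\le C$. Taking expectations and
applying Lemma~\ref{L3}(b), we obtain the stated limit law.

The thresholds $u_n=(C/\tau)^{1/k_1}a_n$ satisfy \eqref{thr}. The extremal
index therefore equals $\theta$ if and only if
$Ee^{-\tau\Lambda/C}=e^{-\theta\tau}$ for all $\tau>0$. By uniqueness of
Laplace transforms, this means $\Lambda=\theta C$ a.s. If $\{K_n\}$ is ergodic,
then $\mathcal I$ is trivial and $\Lambda$ is constant. \qed

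\subsection{Proofs of Example \ref{Ex1} and Corollary \ref{Cor1}}\label{SecEx}

In Example~\ref{Ex1}, condition on $d$ and put $j'=\min(d,j)$. Then $D_t^{(j)}$
is the sum or the maximum of $j'$ i.i.d.\ r.v.s, so its tail is asymptotic to
$j'\Fb$. For maxima, $M_n(D^{(j)})=\max(\xi_1,\dots,\xi_{n+j'-1})$, and hence
$P\{M_n(D^{(j)})\le ya_n\}\to\exp(-y^{-k_1})$. By \eqref{summax}, sums have the
same limit. Lemma~\ref{L3} applies with $C=Ed$ and $\Lambda=1$. The extremal
index is thus $1/Ed$.

The sequences \eqref{PR} satisfy \eqref{sand} with $R_n+Q_n$ in place of $R_n$.
The r.v.s $R_n+Q_n$ satisfy \eqref{negl} and \eqref{negl2}. The proofs of the
statements on $\{V_n\}$ listed in Corollary~\ref{Cor1} use no other property of
$V_n$ or $R_n$. \qed

\end{document}
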